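\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ynat}{y^{\mathrm{nat}}}
\newcommand{\ymin}{y_{\mathrm{min}}}

\title{Safe Tapering Under Unknown Monotone Nonlinear Tolerance\\ and Unknown Half-Life}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how quickly a medication can be withdrawn when neither the tolerance mechanism nor the half-life is known. In our model, elimination is first-order, and well-being is a nonlinear function that increases with the current drug level and decreases with past levels. We give a feedback protocol that needs only an upper bound $L$ on the sensitivity to the current level. Suppose the patient starts from a steady dose $\bar u$ with acceptable well-being, and the natural progression of well-being does not decline. Then the protocol never violates the well-being threshold and never lets the drug level rise. It trails every schedule that stays $\epsilon$ above the threshold, even one chosen in hindsight, by at most $(1+o(1))E\ln E$ dosing intervals, where $E=L\bar u/\epsilon\to\infty$. This delay is independent of the half-life, the tolerance mechanism and the horizon. It is optimal among deterministic protocols with the same safety guarantee, including the leading constant. If the natural progression can fall by $\sigma$, the safety margin needed is $\sqrt{\sigma L\bar u}$, up to a logarithmic factor.
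\end{abstract}

\section{Introduction}

The effect of a dose reduction arrives late. A patient who feels well after a reduction may have adapted to it, or may still be living on drug that has yet to wash out. In the first case waiting prolongs the treatment for nothing. In the second, a further reduction adds to withdrawal that is already on its way. A tapering protocol has to act without knowing which case it is in.

Gradu and Recht \cite{GR} cast tapering as the problem of minimizing cumulative dose while keeping well-being above a threshold. For a class of linear opponent processes, they proved that greedy dosing is optimal when the model is known. For unknown models they proposed an integral controller and bounded its average constraint violation. Their work leaves three questions open. First, how close can a model-free protocol come to the optimal taper? Second, their proof of safety at every step needs the positive effect of a dose to end within one dosing interval. Can one do without knowing this time scale? Third, does a model-free guarantee survive when the response is nonlinear?

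We answer these questions together, for patients who start from steady dosing and whose natural progression does not decline. Section~\ref{sec:prelim} introduces \emph{monotone opponent processes}. The drug is eliminated at an unknown first-order rate, and tolerance is any monotone function of the past drug levels. It may be discontinuous, have unbounded memory, and outweigh the direct effect of the drug. The protocol knows only a bound $L$ on the sensitivity of well-being to the current level. We measure performance by \emph{delay}: the number of dosing intervals by which the drug level lags behind any schedule that stays $\epsilon$ above the threshold. Writing $\bar u$ for the initial dose and $E=L\bar u/\epsilon$, we show in Section~\ref{sec:known} that the delay is at most $1+E$ if the half-life is known.

Section~\ref{sec:main} contains the main result. With no information about the half-life, a modified integral controller keeps well-being above the threshold at every step, never lets the drug level rise, and has delay at most $(1+o(1))E\ln E$ for all $\epsilon$ at once. For $E=10$ the delay is at most $77$ intervals, however long the best taper takes. The controller tracks the drug level under every half-life and holds back a \emph{reserve} of well-being. If withdrawal sets in, each decline rules out some short half-lives, which allows the dose to be raised without raising the true level. The reserve pays for this whole search.

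In Section~\ref{sec:lower} we prove that every deterministic protocol with the same safety guarantee has worst-case delay at least $(1-o(1))E\ln E$, even on linear patients. To leading order, nonlinear tolerance therefore costs nothing, while an unknown half-life costs a factor $\ln E$. Section~\ref{sec:noise} allows the natural progression to fall by up to $\sigma$. The padding that a safe protocol must then add to the threshold is $\sqrt{\sigma L\bar u}$, up to a logarithmic factor.

\section{Related Work}

\paragraph{Tapering Protocols.} The closest work is \cite{GR}, from which we take the formulation, the use of integral feedback and the device of padding the threshold. Its bound on average well-being holds for any natural progression, which our results do not, but it says nothing about the dose taken. Its nonlinear results assume a known model. On the clinical side, Horowitz and Taylor \cite{HT} argue for hyperbolic dose reductions because receptor occupancy saturates, an effect that a linear model cannot express.

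\paragraph{Models of Tolerance.} Opponent processes are due to Solomon \cite{Sol}. Quantitative models of tolerance are typically nonlinear. Examples are the antagonist model of Porchet et al.\ \cite{PBS} and the adaptive model of Peper \cite{Pep}. Nouri and Tupper \cite{NT} optimize dosing schedules for a tolerance model once its parameters have been fitted.

\paragraph{Safe Control Under Uncertainty.} Online control with hard constraints has been studied for known linear dynamics, with regret measured against linear policies \cite{LDL,JHA}. Discarding models that contradict the data is the basis of unfalsified control \cite{ST} and of consistent model chasing. The latter gives finite mistake bounds for compactly parametrized nonlinear systems \cite{HLDY} and an exact minimax value for a scalar linear system \cite{Ho}. We apply this idea to the elimination rate alone and never estimate the tolerance mechanism. Our lower bounds use the principle that a safe controller must keep a safe continuation for every model it has not excluded, which also underlies the results of Saligrama \cite{Sal} and Myers \cite{My}. Our comparison lemma is an order argument in the tradition of \cite{CV,AS}. We are not aware of earlier versions of the reserve or of the delay and noise bounds.

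\section{Problem Setting and Preliminaries}\label{sec:prelim}

At each time $t\ge0$ the patient reports a well-being $y_t$ and then takes a dose $u_t\ge0$. The dose acts through an unobserved \emph{drug level} $x_t$:
\begin{equation}\label{eq:dyn}
x_{t+1}=(1-\theta)x_t+\theta u_t,\qquad y_t=F(x_t,x_{t-1},x_{t-2},\dots)+\ynat_t .
\end{equation}
Here $\theta\in(0,1]$ is the \emph{elimination rate} and $\ynat$ is the \emph{natural progression}. The taper starts from steady dosing, so $u_t=\bar u$ for $t<0$ and $x_t=\bar u$ for $t\le0$. We write $(a)_+=\max\{a,0\}$.

\begin{definition}[Monotone Opponent Process]\label{def:mop}
The pair $(\theta,F)$ is a \emph{monotone opponent process with potency at most $L$} if
\begin{equation}\label{eq:mop}
F(x_t,x_{t-1},\dots)\ \ge\ F(x'_s,x'_{s-1},\dots)-L\,(x'_s-x_t)_+
\end{equation}
for all level sequences $x,x'$ and times $t,s\ge 0$ such that $x$ is non-increasing up to time $t$ and $x_{t-k}\le x'_{s-k}$ for all $k\ge1$.
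\end{definition}

In particular, \eqref{eq:mop} holds if $F$ is non-decreasing and $L$-Lipschitz in its first argument and non-increasing in the history that follows it. The first argument plays the role of Solomon's A-process and the history that of his B-process.

\begin{example}\label{ex:lin}
Let $y_{t+1}=\sum_{k=0}^t g(k)(u_{t-k}-\bar u)+\ynat_{t+1}$. This is the model of \cite{GR}, except that our $\ynat$ is the well-being under continued dosing at $\bar u$. The response $g$ is a \emph{linearly progressing opponent process} (LPOP) if, for some $\tau_0\ge1$ and $\alpha\in[0,1)$, it is positive before $\tau_0$ and non-positive from $\tau_0$ on, with $g(k+1)\le\alpha g(k)$ for $k<\tau_0-1$ and $|g(k+1)|\ge\alpha|g(k)|$ for $k\ge\tau_0$. These conditions give $g(k+1)\le\alpha g(k)$ for every $k$. Taking $\theta=1-\alpha$ and substituting $u_t=(x_{t+1}-\alpha x_t)/\theta$ yields
\[
F=\frac{g(0)}{\theta}(x_t-\bar u)+\frac1\theta\sum_{k\ge1}\bigl(g(k)-\alpha g(k-1)\bigr)(x_{t-k}-\bar u).
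\]
Thus every LPOP is a monotone opponent process with potency at most $g(0)/(1-\alpha)$.
\end{example}

\begin{example}
Let a tolerance state $w_t\in\mathbb R_+^m$ follow $w_{t+1}=\Phi(w_t,x_t)$ from an equilibrium $w_0=\Phi(w_0,\bar u)$, where $\Phi$ is non-decreasing. Let $F=H(x_t,w_t)$, where $H$ is non-increasing in $w$, and non-decreasing and $L$-Lipschitz in $x$. Then \eqref{eq:mop} holds. This covers the noncompetitive antagonist $H=Lx/(1+w)$ of \cite{PBS} and the saturating response $H=x/(x+c+w)$, for which $L=1/c$.
\end{example}

\paragraph{Safety and Delay.} A \emph{patient} is a monotone opponent process with potency at most $L$ together with a natural progression. The patient has \emph{drawdown at most $\sigma$} if $\ynat_t\ge\ynat_s-\sigma$ for all $0\le s\le t$. Zero drawdown means that $\ynat$ is non-decreasing. Adding arbitrary noise of magnitude $\sigma/2$ to such a sequence gives drawdown at most $\sigma$. A \emph{protocol} is a deterministic rule that computes $u_t$ from $y_0,\dots,y_t$, given $\bar u$, $L$, $\sigma$ and the threshold $\ymin$.

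\begin{definition}[Safety]
A protocol is \emph{safe} for a patient if $y_t\ge\ymin$ and $x_{t+1}\le x_t$ for all $t\ge0$.
\end{definition}

The second condition says that $u_t\le x_t$, so a safe protocol never exceeds the initial dose.

\begin{definition}[Delay]
A \emph{benchmark with margin $\epsilon$} is any sequence of doses $u^\star_0,\dots,u^\star_{T-1}\ge0$, of any length $T\ge1$, that gives the same patient $y^\star_t\ge\ymin+\epsilon$ for $1\le t\le T$. The \emph{delay at margin $\epsilon$} is the least integer $D\ge0$ such that $x_{T+D}\le x^\star_T$ for every such benchmark.
\end{definition}

Benchmarks may use full knowledge of the patient and the future, and need not be monotone. A prefix of a benchmark is a benchmark, so delay compares entire trajectories. It also controls the objective of \cite{GR}. Summing \eqref{eq:dyn} gives $\sum_{t<T}u_t=\sum_{t=1}^T x_t+\frac{1-\theta}{\theta}(x_T-\bar u)$, so a safe protocol with delay at most $D$ satisfies
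\begin{equation}\label{eq:dose}
\sum_{t=0}^{T+D-1}u_t\ \le\ \sum_{t=0}^{T-1}u^\star_t+D\bar u .
\end{equation}

\paragraph{Normalization.} From now on we measure doses in units of $\bar u$, and well-being above the threshold in units of $L\bar u$. Thus
\[
\bar u=L=1,\qquad \ymin=0,\qquad E=1/\epsilon .
\]
Taking $x'=x$ in \eqref{eq:mop} shows that if the level is non-increasing up to time $t$, then
\begin{equation}\label{eq:drop}
y_s-y_t\le x_s-x_t+\sigma\qquad(0\le s\le t).
\end{equation}
For $\lambda\in[0,1]$, let $z_t(\lambda)$ be the level that the doses would produce at rate $\lambda$, and let $p_t(\lambda)$ be its excess over the current dose:
\[
z_0(\lambda)=1,\qquad p_t(\lambda)=z_t(\lambda)-u_t,\qquad z_{t+1}(\lambda)=z_t(\lambda)-\lambda p_t(\lambda).
\]
The protocol can compute the polynomial $z_t$, and $x_t=z_t(\theta)$. For any two rates,
\begin{equation}\label{eq:gap}
z_{t+1}(\lambda')-z_{t+1}(\lambda)=(1-\lambda')\bigl(z_t(\lambda')-z_t(\lambda)\bigr)+(\lambda-\lambda')\,p_t(\lambda).
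\end{equation}
By induction, if $\lambda'\le\lambda$ and $p_s(\lambda)\ge0$ for all $s<t$, then $z_t(\lambda')\ge z_t(\lambda)$.

\section{Tapering With Knowledge of the Time Scale}\label{sec:known}

Call a time $t\ge0$ \emph{$\epsilon$-wasteful} if $u_t>0$ and $y_{t+1}\ge\epsilon$. At such a time the dose overshoots the minimum effective dose of \cite{GR}. One might fear that tolerance amplifies these errors. The next lemma shows that, as long as the level does not rise, each of them costs at most one step.

\begin{lemma}\label{lem:compare}
Suppose the drawdown is at most $\sigma$, the level is non-increasing, and at most $D$ times are $\epsilon$-wasteful. Then the delay at margin $\epsilon+\sigma$ is at most $D$.
\end{lemma}

\begin{proof}
Fix a benchmark of length $T$. Let $\phi(t)$ count the non-wasteful times in $\{0,\dots,t-1\}$, and put $\phi(t)=t$ for $t<0$. We show by induction on $t$ that
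\[
x_t\le x^\star_j\quad\text{for all }j\le\min\{\phi(t),T\}.
\]
This is clear for $t\le0$. Since $x_{t+1}\le x_t$, the only case to check at time $t+1$ is that $t$ is not wasteful and $j=\phi(t)+1\le T$. If $u_t=0$, then
\[
x_{t+1}=(1-\theta)x_t\le(1-\theta)x^\star_{j-1}\le x^\star_j.
\]
Otherwise $y_{t+1}<\epsilon$. For every $k\ge1$ we have $\phi(t+1-k)\ge j-k$, and hence $x_{t+1-k}\le x^\star_{j-k}$. If $x_{t+1}>x^\star_j$, then \eqref{eq:mop} and $j\le t+1$ give $y_{t+1}\ge y^\star_j-\sigma\ge\epsilon$, a contradiction. This completes the induction, and the lemma follows from $\phi(T+D)\ge T$.
\end{proof}

The lemma quickly yields protocols when something is known about $\theta$.

\begin{proposition}\label{prop:known}
The following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(i)] For patients with known rate $\theta$, zero drawdown and $y_0\ge0$, the rule $u_t=(x_t-y_t/\theta)_+$ is safe and has delay at most $1+E$ at margin $\epsilon$.
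\item[(ii)] For patients with $\theta\ge\theta_0>0$, drawdown at most $\sigma$ and $y_0\ge\sigma$, the rule
\[
u_t=\min\bigl\{u_{t-1},\ (z_t(\theta_0)-y_t+\sigma)_+\bigr\}
\]
is safe and has delay at most $1+E/\theta_0$ at margin $\epsilon+2\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $y_t\ge0$, then $0\le x_t-x_{t+1}\le y_t$, and \eqref{eq:drop} gives $y_{t+1}\ge0$. Now let $t$ be $\epsilon$-wasteful and let $t'>t$ be the next time with a positive dose. Such a $t'$ exists for all wasteful times except possibly the last. We have $x_{t'}-x_{t'+1}=y_{t'}\ge\epsilon-(x_{t+1}-x_{t'})$, so the level falls by at least $\epsilon$ on $[t+1,t'+1]$. These intervals do not overlap, so there are at most $E$ of them. Apply Lemma~\ref{lem:compare}.

(ii) The doses are non-increasing. Hence every $z_t(\lambda)$ is non-increasing in $t$, and $u_{t-1}\le x_t\le z_t(\theta_0)$. If no reduction precedes time $t$, then $y_t\ge y_0-\sigma\ge0$. Otherwise let $s<t$ be the time of the last reduction. Then $x_t\ge u_s\ge x_s-y_s+\sigma$, and \eqref{eq:drop} gives $y_t\ge0$. If $t$ is $(\epsilon+\sigma)$-wasteful and $u_{t+1}>0$, then $p_{t+1}(\theta_0)\ge\epsilon$, so $z(\theta_0)$ falls by at least $\theta_0\epsilon$ in the next step. This happens at most $E/\theta_0$ times, and $u_t>0=u_{t+1}$ happens at most once.
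\end{proof}

For $\theta=1$, rule (i) is the integral controller $u_t=(u_{t-1}-y_t)_+$ of \cite{GR}. Rule (ii) needs an upper bound on the half-life, and its guarantee deteriorates in proportion to that bound. We now remove the need for any bound.

\section{Tapering Without Knowledge of the Time Scale}\label{sec:main}

We state the protocol with a drawdown bound $\sigma\ge0$ and a padding $\delta\ge0$. Both are zero in the main theorem. Let $\Theta_t$ be the set of rates that are \emph{consistent} with \eqref{eq:drop}, and let $b_t$ be the fastest of them:
\[
\Theta_t=\bigl\{\lambda\in[0,1]:\ y_q-y_s\le z_q(\lambda)-z_s(\lambda)+\sigma\ \text{ for all }0\le q\le s\le t\bigr\},\qquad b_t=\max\Theta_t .
\]
These sets are closed and shrink with $t$. The \emph{reserve} required by a dose $u$ is
\[
R_t(u)=\int_0^{b_t}\bigl(z_t(\lambda)-u\bigr)e^{\lambda}\,d\lambda .
\]
The protocol solves $R_t(u)=y_t-\delta$ and clips the solution:
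\begin{equation}\label{eq:protocol}
u_t=\min\left\{z_t(b_t),\ \left(\frac{\int_0^{b_t}z_t(\lambda)e^\lambda\,d\lambda}{e^{b_t}-1}-\frac{y_t-\delta}{e^{b_t}-1}\right)_{\!+}\right\}.
\end{equation}
Apart from the upper clip, this differs from integral control in two ways. The previous dose $u_{t-1}=z_t(1)$ is replaced by an average of the simulated levels, and the gain grows as fast rates are ruled out.

Define
\[
D(E)=\max\bigl\{N\in\mathbb N:\ N\le1+E\,(\ln N+10/3)\bigr\}.
\]
Then $D(10)=77$, and $D(E)=(1+o(1))E\ln E$ as $E\to\infty$.

\begin{theorem}\label{thm:main}
Run \eqref{eq:protocol} with $\sigma=\delta=0$ on any patient with zero drawdown and $y_0\ge0$.
\begin{enumerate}
\item[(i)] The protocol is safe.
\item[(ii)] For every $\epsilon>0$, its delay at margin $\epsilon$ is at most $D(E)$. In particular, the cumulative dose obeys \eqref{eq:dose} with $D=D(E)$.
\item[(iii)] If some benchmark with margin $\epsilon$ reaches $x^\star_T\le\epsilon/2$, then $u_t=0$ for all $t\ge T+D(E)+D(2E)$.
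\end{enumerate}
\end{theorem}

The proof uses three lemmas. They hold for any $\sigma,\delta\ge0$ and any patient with drawdown at most $\sigma$. Write $r_t=R_t(u_t)$ for the reserve in use and $\Delta_t=r_t-(y_t-\delta)$ for its shortfall. Since $R_t$ is decreasing, \eqref{eq:protocol} implies
\begin{equation}\label{eq:clip}
u_t>0\ \Longrightarrow\ \Delta_t\ge0,\qquad\qquad \Delta_t>0\ \Longrightarrow\ u_t=z_t(b_t).
\end{equation}

\begin{lemma}\label{lem:valid}
For all $t$ we have $\theta\in\Theta_t$, and $0\le p_t(\lambda)\le1$ for $\lambda\le b_t$. In particular, \eqref{eq:protocol} is well defined, the level is non-increasing, and $r_t\ge0$.
\end{lemma}

\begin{proof}
Assume the statement before time $t$. The level is then non-increasing up to time $t$, so $\theta\in\Theta_t$ by \eqref{eq:drop}, and $b_t\ge\theta>0$. For $s<t$ we have $b_t\le b_s$, and so $p_s(b_t)\ge0$. By \eqref{eq:gap}, $z_t(\lambda)\ge z_t(b_t)\ge u_t$ for $\lambda\le b_t$. All doses and simulated levels stay in $[0,1]$.
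\end{proof}

The second lemma is the key step. It says that a fall in well-being refutes enough rates to release an equal amount of reserve, up to $\sigma$.

\begin{lemma}\label{lem:reserve}
If $u_{t+1}=z_{t+1}(b_{t+1})$, then $\Delta_{t+1}\le\Delta_t+\sigma$.
\end{lemma}

\begin{proof}
Write $b=b_{t+1}\le b_t$ and $p=p_t$. By Lemma~\ref{lem:valid} and \eqref{eq:gap}, $p(\lambda)\ge p(b)\ge0$ for $\lambda\le b$. Since $z_{t+1}(\lambda)=u_t+(1-\lambda)p(\lambda)$,
\begin{align*}
r_{t+1}&=\int_0^b\bigl[(1-\lambda)p(\lambda)-(1-b)p(b)\bigr]e^\lambda\,d\lambda\\
&\le\int_0^b p(\lambda)e^\lambda\,d\lambda-p(b)\int_0^b(1+\lambda-b)e^\lambda\,d\lambda\\
&\le r_t-b\,p(b).
\end{align*}
The last step uses $\int_0^b(1+\lambda-b)e^\lambda d\lambda=[(\lambda-b)e^\lambda]_0^b=b$, which is the reason for the weight $e^\lambda$. Finally, $b\in\Theta_{t+1}$ gives $b\,p(b)=z_t(b)-z_{t+1}(b)\ge y_t-y_{t+1}-\sigma$.
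\end{proof}

The third lemma says that the reserve is rarely large.

\begin{lemma}\label{lem:budget}
For any set $S$ of $N\ge1$ times, $\sum_{t\in S}r_t\le\ln N+7/3$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$. The times with $\lambda\le b_t$ form an initial segment. On it, the non-negative numbers $\lambda p_t(\lambda)=z_t(\lambda)-z_{t+1}(\lambda)$ sum to at most $1$. Since also $p_t(\lambda)\le1$,
\[
\sum_{t\in S}r_t\le\int_0^1\min\{N,1/\lambda\}\,e^\lambda\,d\lambda\le1+\ln N+\int_0^1\frac{e^\lambda-1}{\lambda}\,d\lambda .
\]
The last integral equals $\sum_{k\ge1}1/(k\cdot k!)<4/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $\Delta_0>0$, then $u_0=1$ and $r_0=0$ by \eqref{eq:clip}, which contradicts $y_0\ge\delta$. So $\Delta_0\le0$. As $\sigma=0$, Lemma~\ref{lem:reserve} and \eqref{eq:clip} rule out $\Delta_t\le0<\Delta_{t+1}$. Hence $y_t\ge r_t\ge0$ for all $t$. The level is non-increasing by Lemma~\ref{lem:valid}.

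For later use, we prove (ii) and (iii) for all $\sigma,\delta\ge0$ and benchmarks with margin $\epsilon+\delta+2\sigma$.

(ii) Suppose there are at least $N\ge2$ times that are $(\epsilon+\delta+\sigma)$-wasteful. Let $t$ be one of the first $N-1$, and let $t'>t$ be the next time with a positive dose. By \eqref{eq:clip} and \eqref{eq:drop},
\[
r_{t'}\ge y_{t'}-\delta\ge\epsilon-(x_{t+1}-x_{t'}).
\]
The intervals $[t+1,t']$ are disjoint, so the terms $x_{t+1}-x_{t'}$ sum to at most $1$. Lemma~\ref{lem:budget} now gives $(N-1)\epsilon\le\ln N+10/3$. Thus $N\le D(E)$, and Lemma~\ref{lem:compare} applies.

(iii) Let $t\ge T+D(E)$. Part (ii), applied to the prefixes of the benchmark, gives $x_{t-k}\le x^\star_{T-k}$ for all $k\ge0$. By \eqref{eq:mop},
\[
y_t\ge y^\star_T-x^\star_T-\sigma\ge\delta+\epsilon/2.
\]
If $R_t(0)>\epsilon/2$ at such a time, then $r_t\ge\epsilon/2$, whether or not $u_t=0$. By Lemma~\ref{lem:budget} this happens at most $D(2E)$ times. The sequence $R_t(0)$ is non-increasing by Lemma~\ref{lem:valid}. So from time $T+D(E)+D(2E)$ on we have $R_t(0)\le\epsilon/2\le y_t-\delta$, and therefore $u_t=0$.
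\end{proof}

\section{Optimality of the Delay}\label{sec:lower}

A \emph{linear patient} is one given by an LPOP as in Example~\ref{ex:lin}, with $g(0)/(1-\alpha)\le1$.

\begin{theorem}\label{thm:lower}
Suppose a protocol is safe for every linear patient with zero drawdown and $y_0\ge0$. Then on some such patient its delay at margin $\epsilon$ is at least $(1-o(1))E\ln E$ as $E\to\infty$. The protocol may depend on $\epsilon$, and the $o(1)$ term does not depend on the protocol.
\end{theorem}

To prove this, we feed the protocol reports of our choosing. Any sequence of reports determines the doses, and hence $z_t$, $p_t$ and $\Theta_t$. The protocol must respect every consistent rate.

\begin{lemma}\label{lem:test}
Suppose a protocol is safe for every linear patient with drawdown at most $\sigma$ and initial well-being $y_0$. Feed it any reports $y_0,\dots,y_t$. If $\lambda\in\Theta_t$ and $\lambda>0$, then
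\[
0\le z_t(\lambda)-z_{t+1}(\lambda)\le y_t.
\]
\end{lemma}

\begin{proof}
Take $g(k)=\lambda(1-\lambda)^k$ for $k\le t$ and $g(k)=0$ afterwards. This is an LPOP with $\alpha=1-\lambda$, and it has $F=x_s-1$ at all times $s\le t+1$. Let $\ynat_s=y_s-z_s(\lambda)+1$ for $s\le t$, and keep $\ynat$ constant afterwards. Its drawdown is at most $\sigma$ because $\lambda\in\Theta_t$. This patient produces the given reports, followed by $y_{t+1}=y_t-(z_t(\lambda)-z_{t+1}(\lambda))$. Both inequalities follow from safety.
\end{proof}

Consider in particular the constant reports $y_t\equiv\epsilon$. By Lemma~\ref{lem:test} and induction, every rate stays consistent. Taking $\lambda=1$ gives
\begin{equation}\label{eq:flat}
0\le u_{t-1}-u_t\le\epsilon .
\end{equation}
The next lemma improves this speed limit by a factor $\ln E$ on average.

\begin{lemma}\label{lem:speed}
Fix $V\in(0,1]$. If a protocol as in Theorem~\ref{thm:lower} answers the constant reports $y_t\equiv\epsilon$ with $u_{T-1}\le1-V$, then $T\ge(1-o(1))\,VE\ln E$.
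\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1/2)$ and put $\rho=(1-\gamma)V/T$. We first find a time at which the simulated levels are falling at speed nearly $\rho$ or more, over a wide range of rates. We then make the protocol stop them one after another.

\emph{Step 1.} As in Riesz's rising sun lemma, let $t\in\{-1,\dots,T-1\}$ minimize $u_t+\rho(t+1)$. The value at $T-1$ is at most $1-\gamma V$, so $t\ge0$ and $u_t\le1-\gamma V$. Minimality gives $u_{t-k}-u_t\ge\rho k$ for $k\le t+1$. With $c=\gamma V/\rho$, it follows that
\[
u_{t-k}-u_t\ge\rho\min\{k,c\}\qquad\text{for all }k\ge1.
\]
For $\lambda>0$, let $K$ be a geometric random variable on $\{1,2,\dots\}$ with mean $1/\lambda$. Then
\[
p_t(\lambda)=\mathbb E[u_{t-K}-u_t]\ge\rho\,\mathbb E\min\{K,c\}.
\]
If $p_t(\lambda)\le\gamma^2V$, this forces $\mathbb P(K>c)\le\gamma$, and then $\mathbb E(K-c)_+\le\gamma/\lambda$ by memorylessness. Therefore
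\begin{equation}\label{eq:speed}
p_t(\lambda)\le\gamma^2V\quad\Longrightarrow\quad\lambda\,p_t(\lambda)\ge(1-\gamma)\rho .
\end{equation}

\emph{Step 2.} Set
\[
n=\left\lfloor\frac{(1-\gamma)\ln E}{\ln(1+\gamma)}\right\rfloor,\qquad a_i=\gamma^2V(1+\gamma)^{i-n}\quad(0\le i\le n).
\]
Then $a_0\ge\gamma^2V\epsilon^{1-\gamma}$. Once $\epsilon$ is small in terms of $\gamma$ and $V$, we have $n\ge1$ and $n\epsilon\le\gamma^2a_0$. The function $p_t$ is continuous, with $p_t(0)\ge\gamma V>a_n$, and $p_t(1)\le\epsilon\le a_0$ by \eqref{eq:flat}. So there are rates $\lambda_i\in(0,1]$ with $p_t(\lambda_i)=a_i$.

\emph{Step 3.} Let $d=\gamma(1-2\gamma)(1-\gamma)\rho$, and change the reports after time $t$ to $y_{t+i}=\epsilon-id$. We claim that $\lambda_i,\dots,\lambda_n\in\Theta_{t+i}$ for $0\le i\le n$. This holds for $i=0$. Suppose it holds for some $i<n$, and let $j>i$. By Lemma~\ref{lem:test}, the levels for $\lambda_i$ and $\lambda_j$ have been falling by between $0$ and $\epsilon$ per step, and
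\[
u_{t+i}\le z_{t+i}(\lambda_i)\le u_t+a_i,\qquad z_{t+i}(\lambda_j)\ge u_t+a_j-n\epsilon .
\]
Together with \eqref{eq:speed}, this gives
\[
z_{t+i}(\lambda_j)-z_{t+i+1}(\lambda_j)\ge\lambda_j(a_j-a_i-\gamma^2a_0)\ge\lambda_ja_j\Bigl(\frac{\gamma}{1+\gamma}-\gamma^2\Bigr)\ge d .
\]
When $\sigma=0$, consistency need only be checked at consecutive times. Hence $\lambda_j\in\Theta_{t+i+1}$, which proves the claim.

Lemma~\ref{lem:test}, applied to $\lambda_n$ at time $t+n$, now gives $nd\le\epsilon$. Since $n\gamma\ge(1-\gamma)\ln E-\gamma$,
\[
T\ge(1-2\gamma)(1-\gamma)^2\,VE\,\bigl((1-\gamma)\ln E-\gamma\bigr).
\]
As $\gamma$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u$ be the doses prescribed in response to the constant reports $\epsilon+\epsilon^2$. Consider the linear patient with $\theta=1$, $g=(\epsilon^2,0,0,\dots)$ and $\ynat_t=\epsilon+\epsilon^2+\epsilon^2(1-u_{t-1})$. This progression is non-decreasing by \eqref{eq:flat}, and the patient produces exactly those reports. Stopping at once is a benchmark with margin $\epsilon$ and $x^\star_1=0$. A delay of $D$ therefore requires $u_D=0$. Apply Lemma~\ref{lem:speed} with $V=1$.
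\end{proof}

Taking $V=1/2$ instead shows that this patient receives a cumulative dose of at least $(1/4-o(1))E\ln E$. So the dose bound in Theorem~\ref{thm:main} also has the optimal order. If the protocol is told that $\theta=1$, then \eqref{eq:flat} still holds and forces a delay of $(1-o(1))E$, matching Proposition~\ref{prop:known}(i).

\begin{remark}[The level must not rise]
A protocol that respects the threshold for every patient with zero drawdown and $y_0\ge0$ never lets their level rise. Indeed, subtracting a large constant from $F$ on all histories that contain a rise preserves Definition~\ref{def:mop}. On this class, the optimal delay is therefore $(1+o(1))E\ln E$ among all protocols that respect the threshold.
\end{remark}

\begin{remark}[The dose must be allowed to rise]
Suppose a protocol as in Theorem~\ref{thm:lower} never raises the dose, and feed it the constant reports $\epsilon$ up to time $t$. They could come from a patient as in Lemma~\ref{lem:test}, with $g$ truncated arbitrarily late. That patient's level tends to a limit at most $u_t$, so safety forces $z_t(\lambda)-u_t\le\epsilon$. Letting $\lambda\to0$ gives $u_t\ge1-\epsilon$ for all $t$, and the taper stalls.
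\end{remark}

\begin{remark}[A bound on $g(0)$ cannot replace $L$]
Suppose a protocol is safe for all LPOPs with $g(0)\le1$, zero drawdown and $y_0\ge0$. We may then use $g(k)=(1-\lambda)^k$ in the proof of Lemma~\ref{lem:test}. After constant reports $\epsilon$, this patient's well-being falls by $z_t(\lambda)-u_t$ in one step. Again $u_t\ge1-\epsilon$ for all $t$.
\end{remark}

\section{Tapering Under Bounded Fluctuations}\label{sec:noise}

With positive drawdown, a small decline no longer shows that the level is still falling, and the protocol must wait for more evidence before raising the dose. The cost of waiting is about $\sqrt\sigma$, or $\sqrt{\sigma L\bar u}$ in the original units.

\begin{theorem}\label{thm:noise}
Let $0<\sigma\le1/e$.
\begin{enumerate}
\item[(i)] With $\delta=20\sqrt\sigma\ln(1/\sigma)$, protocol \eqref{eq:protocol} is safe for every patient with drawdown at most $\sigma$ and $y_0\ge\delta$. Parts (ii) and (iii) of Theorem~\ref{thm:main} hold for benchmarks with margin $\epsilon+\delta+2\sigma$.
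\item[(ii)] Suppose a protocol is safe for every linear patient with drawdown at most $\sigma$ and $y_0=\epsilon$. If a patient always reports $\epsilon$, then $u_t\ge1-40\epsilon^2/\sigma$ for all $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. By (ii), a patient who stays at $\epsilon<\sqrt{\sigma/40}$ is never tapered to zero, even if the drug has no effect. In contrast, Proposition~\ref{prop:known}(ii) needs an extra margin of only $2\sigma$, given any upper bound on the half-life.

\section{Conclusion \& Discussion}

Safe tapering does not require identifying the tolerance mechanism or the half-life. From steady dosing, with a known potency bound and a natural progression that does not decline, the optimal worst-case delay is asymptotically $E$ when the half-life is known and $E\ln E$ when it is not. Knowing the half-life thus buys little speed. It buys a great deal of robustness, since it reduces the necessary padding from about $\sqrt\sigma$ to order $\sigma$.

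These are worst-case statements about a model, and we have not tested the protocols on data. The padding in Theorem~\ref{thm:noise}(i) is large unless $\sigma$ is very small, so Proposition~\ref{prop:known}(ii) is the more realistic rule for noisy symptom scores. Our results do not cover an unbounded decline in the natural progression, or general absorption and elimination kinetics. Other open problems are to close the logarithmic gap in Theorem~\ref{thm:noise}, and to decide whether independent noise, which can be averaged, escapes the square root.

\appendix

\section{Proof of Theorem~\ref{thm:noise}(i)}\label{app:upper}

The level is non-increasing by Lemma~\ref{lem:valid}, and the delay and cessation bounds were proved in Section~\ref{sec:main}. Since $y_T\ge\delta-\Delta_T$, it remains to show that $\Delta_T\le\delta$ for every $T$. Put $\Lambda=\ln(1/\sigma)\ge1$.

As before, $\Delta_0\le0$. Suppose $\Delta_T>0$, and move the origin of time to the last moment before $T$ at which $\Delta\le0$. By \eqref{eq:clip}, $u_t=z_t(b_t)$ for $0<t\le T$. For these $t$,
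\[
u_t-u_{t-1}=(1-b_t)p_{t-1}(b_t)\ge0,
\]
and so $0\le p_t(\lambda)\le(1-\lambda)p_{t-1}(\lambda)$ for $\lambda\le b_t$. Thus $r_t$ is non-increasing on $[0,T]$, and
\begin{equation}\label{eq:decay}
p_t(\lambda)\le(1-\lambda)^t\qquad(\lambda\le b_t).
\end{equation}
We have two bounds on the growth of $\Delta$. The first is Lemma~\ref{lem:reserve}. The second follows from consistency and the monotonicity of $r_t$:
\begin{align}
\Delta_t-\Delta_{t-1}&\le\sigma&&(0<t\le T),\label{eq:one}\\
\Delta_t-\Delta_q&\le z_q(\lambda)-z_t(\lambda)+\sigma&&(0\le q\le t\le T,\ \lambda\in\Theta_t).\label{eq:many}
\end{align}

\paragraph{Early and late times.} Let $t_1=\min\{T,\lceil\sigma/\theta\rceil\}$ and $t_2=\min\{T,\lceil\Lambda/\theta\rceil\}$. The true level falls by at most $\theta$ per step, and hence by at most $\sigma$ on $[0,t_1-1]$. Using \eqref{eq:many} with $\lambda=\theta$ and then \eqref{eq:one}, we get $\Delta_{t_1}\le3\sigma$. If $t_2<T$, then $x_T\ge u_T\ge u_{t_2}$, so \eqref{eq:decay} gives $x_{t_2}-x_T\le p_{t_2}(\theta)\le\sigma$. Hence $\Delta_T\le\Delta_{t_2}+2\sigma$. Also
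\[
\ln(t_2/t_1)\le\ln(2\Lambda/\sigma)\le2\Lambda.
\]

\paragraph{Intermediate times.} We cut $[t_1,t_2]$ into blocks, working backwards from $t_2$. Given a right endpoint $t$, let $q$ be the largest time in $[t_1,t)$ with $z_q(b_t)-z_t(b_t)>\sigma$. Make $[q,t]$ a block and continue from $q$. By \eqref{eq:one} on $[q,q+1]$ and \eqref{eq:many} on $[q+1,t]$, the shortfall grows by at most $3\sigma$ over a block. When no such $q$ exists we stop, and the remaining interval contributes at most $2\sigma$. If there are $M$ blocks, then
\[
\Delta_T\le7\sigma+3\sigma M.
\]

Consider a block $[q,t]$, and write $b=b_t$ and $h=u_t-u_q\ge0$. Since $z_t(b)=u_t$, we have $p_q(b)>\sigma+h$. By \eqref{eq:decay}, this implies $1-b>e^{-\Lambda/q}$. All doses in the block are at least $u_q$, so
\[
h=z_t(b)-u_q\ge(1-b)^{t-q}p_q(b)\ge e^{-\Lambda(t-q)/q}(\sigma+h).
\]
Thus $h>0$ and $t/q\ge1+\Lambda^{-1}\ln(1+\sigma/h)$.

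The increments $h$ sum to at most $1$, so at most $\Lambda/\sqrt\sigma$ blocks have $h>\sqrt\sigma/\Lambda$. For the other blocks we use $\sqrt\sigma\Lambda<1$ and the inequality $\ln(1+a)\ge a\ln2$ on $[0,1]$. These give $t/q\ge1+\sqrt\sigma\ln2$, and then $\ln(t/q)\ge\sqrt\sigma\ln^22$. The terms $\ln(t/q)$ sum to at most $2\Lambda$, so there are at most $4.2\Lambda/\sqrt\sigma$ such blocks. Altogether,
\[
\Delta_T\le7\sigma+15.6\sqrt\sigma\Lambda\le20\sqrt\sigma\Lambda=\delta,
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:noise}(ii)}\label{app:lower}

Under the constant reports, every rate is consistent, and by \eqref{eq:flat} the doses decrease to a limit $1-V$. Let $n=\lfloor\sqrt{V/(40\sigma)}\rfloor$. It suffices to prove $\epsilon\ge(n+1)\sigma$, since this gives $V\le40\epsilon^2/\sigma$. If $n=0$, report $y_1=\epsilon-\sigma$. Every rate remains consistent, so $y_1\ge0$ by Lemma~\ref{lem:test}. Assume from now on that $n\ge1$.

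Because the doses converge, $z_t(c/t)\to1-V+Ve^{-c}$ as $t\to\infty$, for each fixed $c>0$. Note that $e^{-1}-e^{-2}>1/5$ and $e^{-2}>1/8$. So we can choose $t=nm$, with $m$ a large integer, such that
\[
z_t(1/t)-z_t(2/t)\ge V/5,\qquad(1-2/t)^t\ge1/8 .
\]
The function $z_t$ is continuous, and it is non-increasing by \eqref{eq:gap}. Hence there are rates $2/t=\lambda_0>\lambda_1>\dots>\lambda_n\ge1/t$ with $z_t(\lambda_j)-z_t(\lambda_{j-1})=V/(5n)$.

Let phase $0$ consist of the times before $t$. For $1\le i\le n+1$, let phase $i$ consist of the times $s$ with $t+(i-1)m\le s<t+im$. Change the reports to $\epsilon-i\sigma$ in phase $i$, which leaves $z_t$ unchanged. We prove by induction on $i=1,\dots,n+1$ that for every $j$ with $i-1\le j\le n$:
\begin{enumerate}
\item[(a)] $z(\lambda_j)$ falls by at least $\sigma$ between the starts of phases $k$ and $k+1$, for $1\le k<i$;
\item[(b)] $\lambda_j$ is consistent throughout phase $i$.
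\end{enumerate}

Statement (a) is vacuous for $i=1$. To deduce (b) from (a), take the times $s$ of phase $i$ in order. Inductively $\lambda_j\in\Theta_{s-1}$, so $z(\lambda_j)$ is non-increasing up to time $s$ by Lemma~\ref{lem:test}. The consistency condition therefore holds for pairs of times within phase $i$. If $q$ lies in phase $k<i$, then (a) gives
\[
z_q(\lambda_j)-z_s(\lambda_j)\ge(i-k-1)\sigma=y_q-y_s-\sigma .
\]
Hence $\lambda_j\in\Theta_s$.

To obtain (a) for $i+1$, let $i\le j\le n$. The rate $\lambda_{j-1}$ is consistent throughout phase $i$, so $p_s(\lambda_{j-1})\ge0$ up to the end of that phase. By \eqref{eq:gap}, every time $s$ in phase $i$ satisfies
\[
p_s(\lambda_j)\ge z_s(\lambda_j)-z_s(\lambda_{j-1})\ge(1-2/t)^{s-t}\,\frac{V}{5n}\ge\frac{V}{40n}.
\]
Over the $m$ steps of the phase, $z(\lambda_j)$ therefore falls by at least $(m/t)\,V/(40n)=V/(40n^2)\ge\sigma$. This completes the induction.

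In particular, $\lambda_n$ is consistent in phase $n+1$, where the report is $\epsilon-(n+1)\sigma$. By Lemma~\ref{lem:test}, this number is non-negative. \qed

\end{document}
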